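# Logarithmically Many Non-Polynomial Neurons for Finite Element Spaces and Gevrey Classes with Point Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many neurons with a non-polynomial activation are needed to emulate finite element spaces exactly, when the other neurons may square their input. On every shape-regular, simplicial partition with $n$ elements of a polytope in $\mathbb R^d$, $d\ge2$, and for every polynomial degree, the minimal number is $\log_2 n+O(1)$. Only boundedly many of these neurons need the ReLU activation, and the rest can be ReLU² neurons. Without shape regularity, for $d=2,3$, the minimal number is of order $\log n+\mathfrak s$, where $\mathfrak s$ is the largest number of elements at a vertex.

For weighted Gevrey classes with point singularities we find the trade-off between this number and the depth. For $H^1$-accuracy $\varepsilon$ and depth $L$ between $C\log|\log\varepsilon|$ and $|\log\varepsilon|$, the number needed is $\log_2(|\log\varepsilon|/L)+O(1)$. It is attained by networks whose size is proportional to the dimension of the corresponding $hp$-finite element space.

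## 1 Introduction

Neural networks (NNs) with the activations $\rho(z)=\max\{0,z\}$ (ReLU) and $\rho^2(z)=\max\{0,z\}^2$ (ReLU²) reproduce Lagrangean finite element (FE) functions exactly. Their neurons do two different jobs. Some only perform arithmetic, through the identity $z^2=\rho^2(z)+\rho^2(-z)$. The others switch between two polynomial branches, and only these *switching neurons* can create interfaces between elements. Known constructions spend switching neurons on every vertex or element of the mesh. This paper asks how many are necessary.

### 1.1 Previous Work

#### 1.1.1 Finite Elements

Throughout, $\mathrm D\subset\mathbb R^d$, $d\ge2$, is a bounded, connected Lipschitz polytope. We consider regular partitions $\mathcal T$ of $\mathrm D$ into $n\ge2$ closed simplices, so that two elements are disjoint or meet in a common subsimplex. The vertex set is $\mathcal V$. The largest numbers of elements and of edges at a vertex are $\mathfrak s$ and $\Delta$.

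Let $h_K$ and $r_K$ be the diameter and inradius of $K\in\mathcal T$. The partition is *$\kappa$-shape regular* if $h_K\le\kappa r_K$ for all $K$. Then $\mathfrak s$, $\Delta$ and the ratios of diameters of touching elements are bounded in terms of $d$ and $\kappa$. We also use that any two points of $\mathrm D$ are joined by a path in $\mathrm D$ whose length is at most $C(\mathrm D)$ times their distance.

The space of continuous, piecewise polynomial functions of degree at most $p$ is $\mathrm S_p(\mathcal T)$. Its dimension is of order $p^dn$ on shape-regular partitions. The hat function of $v\in\mathcal V$ is $\theta_v\in\mathrm S_1(\mathcal T)$.

#### 1.1.2 NN Emulation of Lagrangean and $hp$-Finite Elements

ReLU NNs for the hat functions were constructed in [13] on meshes with convex patches, and in [18] on all regular meshes. The hat functions generate the algebra $\bigcup_p\mathrm S_p(\mathcal T)$ [5], and He and Xu [14] multiplied them by ReLU² subnetworks to emulate $\mathrm S_p(\mathcal T)$.

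Our starting point is the paper of Opschoor and Schwab [22]. They reduced the NN size to $O(\dim \mathrm S_p(\mathcal T))$ on shape-regular meshes. With the $hp$-theory of [9], they deduced that weighted $\delta$-Gevrey functions, $\delta\ge1$, are approximated to accuracy $\varepsilon$ with size $O(|\log\varepsilon|^{1+\delta d})$ and depth $O(\log|\log\varepsilon|)$. Their networks contain one ReLU subnetwork per vertex, followed by purely arithmetic layers. They therefore use of order $n$, respectively $|\log\varepsilon|$, switching neurons. For exponential rates with ReLU alone, see [19].

Recent work determines the optimal depth of exact representations [6, 15, 16]. On shape-regular meshes, the bounds in [15, 16] on the number of switching neurons are again linear in $n$.

#### 1.1.3 Counting Non-Polynomial Operations

In private inference, ReLUs cost far more than squares, and networks are designed under a ReLU budget [10, 21]. Compositions of polynomials, with no switching at all, approximate the sign function [7] and algebraic cusps [24] at rates exponential in the depth.

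It is well known that $k$ ReLUs can produce $2^k$ pieces of special functions, such as the sawtooth [23]. For general FE functions this is impossible without multiplications. A network with $k$ ReLUs and otherwise linear neurons has $O((k+d)^2)$ effective parameters, which forces $k+d\gtrsim|\mathcal V|^{1/2}$.

The closest result we know is Grigoriev's [11]: if arithmetic is free, a point can be located in an arrangement with a number of sign tests logarithmic in the number of cells. His model is a decision tree, which makes discontinuous decisions and runs a different computation on each branch. A NN runs one continuous computation and cannot divide, so it cannot recover the sign of $z$ from $\rho(z)$.

### 1.2 Contributions

Write $Z$ for the number of switching neurons and $Z_1$ for the number of ReLU neurons among them.

Our first main result, Thm. 4.6, concerns the exact emulation of the Lagrangean basis of $\mathrm S_p(\mathcal T)$. Together with Prop. 4.1 it gives, on every $\kappa$-shape-regular partition and for all $p$,
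$$\log_2 n\le \min Z\le\log_2n+C(d,\kappa).$$
The upper bound is attained with $Z_1\le C(d,\kappa)$. On arbitrary partitions we obtain $Z\le(1+\eta)\log_2n+C(d,\eta)\,\mathfrak s$ for every $\eta>0$. For $d=2,3$ this yields $\min Z\simeq\log n+\mathfrak s$ and $\min Z_1\simeq\mathfrak s$ on each partition.

On geometric meshes the reduction costs nothing in the order of size or depth. The $hp$-approximations emulated in [22] are reproduced with $\log_2|\log\varepsilon|+O(1)$ switching neurons (Cor. 4.8).

Our second main result, Thm. 5.1, allows arbitrary approximations of weighted Gevrey functions. It shows that the optimal relation between $Z$ and the depth $L$ is
$$2^ZL\simeq|\log\varepsilon|.$$
Up to constants, each additional switching neuron halves the depth, until the depth $\log|\log\varepsilon|$ of [22] is reached.

### 1.3 Layout

Sect. 2 recalls weighted Gevrey classes and their $hp$-approximation. Sect. 3 defines the networks and constructs a univariate partition of unity with logarithmically many switching neurons. Sect. 4 treats exact emulation, and Sect. 5 treats approximation. Sect. 6 discusses the limitations of the results.

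## 2 Point Singularities and Their $hp$-Approximation

In this section $d\in\{2,3\}$, the set $\mathcal S\subset\partial\mathrm D$ is finite and nonempty, and $r(x)=\operatorname{dist}(x,\mathcal S)$. We fix $r_0\le1$ such that the balls $B(c,2r_0)$, $c\in\mathcal S$, are disjoint and meet $\mathrm D$ in truncated cones.

### 2.1 Weighted Gevrey Classes

For $b\in(0,1)$ and $\delta\ge1$, let $\mathcal G^\delta_b$ consist of all $u\in H^1(\mathrm D)$ such that, for some $C_u$,
$$\|r^{k-1-b}D^\alpha u\|_{L^2(\mathrm D)}\le C_u^{k+1}(k!)^\delta\qquad\text{for all }|\alpha|=k\ge2 .$$
This is the class of [9, 22] with weight exponents $\beta_c=-1-b$. Unequal exponents are covered by taking the smallest $b$.

We need two standard consequences. The embedding $H^2\subset L^\infty$, scaled to an interior cone at $x$ of diameter comparable to $r(x)$, gives
$$|D^\alpha u(x)|\le C^{k+1}(k!)^\delta\, r(x)^{-k-2}\qquad\text{for all }|\alpha|=k\ge0. \tag{2.1}$$
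Since $b<d/2$, Hardy's inequality gives $r^{-b}\nabla u\in L^2(\mathrm D)$. Let $\bar u_{c,t}$ be the mean of $u$ on $\mathrm D\cap B(c,2t)$. Poincaré's inequality then yields, for $t\le r_0$,
$$t^{-1}\|u-\bar u_{c,t}\|_{L^2(\mathrm D\cap B(c,2t))}+\|\nabla u\|_{L^2(\mathrm D\cap B(c,2t))}\le Ct^b. \tag{2.2}$$

### 2.2 Geometric Meshes

The geometric meshes $\mathcal M^{(\ell)}$ of [9] with grading factor $\sigma\in(0,1)$ are uniformly shape regular; see also [22, Sect. 2.2]. Each consists of boundedly many terminal elements and $J\simeq\ell$ layers. Every layer has boundedly many elements, and $r\simeq\sigma^j$ on the $j$-th layer.

**Proposition 2.1** ([9, Thm. 1])**.** *Let $u\in\mathcal G^\delta_b$, with $b<1/2$ if $d=3$. For $p\in\mathbb N$ and suitable $\ell\simeq p^{1/\delta}$ there is $u_p\in\mathrm S_p(\mathcal M^{(\ell)})$ with $\|u-u_p\|_{H^1(\mathrm D)}\le C\exp(-p^{1/\delta}/C)$, where $C$ is independent of $p$. If $u$ vanishes on $\partial\mathrm D$, so does $u_p$.*

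## 3 Neural Networks

### 3.1 Definitions and Arithmetic Subnetworks

**Definition 3.1.** A NN $\Phi$ of *depth* $L(\Phi)=L$ computes $x_0=x$ and $x_l=\varrho_l(A_lx_{l-1}+b_l)$ for $l=1,\dots,L$. Its *realization* is $\mathrm R(\Phi)(x)=x_L$. Each component of $\varrho_l$ is one of
$$z\mapsto z,\qquad z\mapsto z^2,\qquad\rho,\qquad\rho^2,$$
and $\varrho_L$ is the identity. The *size* $M(\Phi)$ is the number of nonzero weights and biases.

Neurons with activation $\rho$ or $\rho^2$ are *switching neurons*. Their number is $Z(\Phi)$, and $Z_1(\Phi)$ counts those with activation $\rho$. If $Z(\Phi)=0$, we call $\Phi$ *arithmetic*.

We have $z^2=\rho^2(z)+\rho^2(-z)$ and $4z=(z+1)^2-(z-1)^2$. So $\Phi$ can be rewritten as a ReLU/ReLU² NN in the sense of [22], with the same depth, size $O(M(\Phi))$, and $Z_1(\Phi)$ ReLU neurons.

Depths and sizes add under composition, and carrying a value through a layer costs one weight. A product of $k$ numbers has an arithmetic NN of size $O(k)$ and depth $O(\log(k+1))$. A polynomial of degree $k\ge1$ in $d$ variables has one of size $O(k^d)$ and depth $O(\log(k+1))$, obtained by repeatedly doubling the degree of the available monomials.

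**Lemma 3.2.** *There are at most $2^{Z(\Phi)}$ polynomial maps of degree at most $2^{L(\Phi)}$ such that $\mathrm R(\Phi)$ agrees at every point with one of them.*

**Proof.** Replace each switching activation by one of its two polynomial branches, in all possible ways. $\square$

The next lemma is the classical Newton–Schulz iteration for the sign function; compare [7].

**Lemma 3.3.** *Let $0<\eta\le1/2$ and $T\ge\log_2(1/\eta)$. There is an arithmetic NN of size and depth at most $C\log(T/\eta)$ whose realization $\xi$ satisfies $0\le\xi\le1$ and $|\xi'|\le(T/\eta)^C$ on $[-1,1]$, and*
$$|\xi(s)-\mathbb 1_{s>0}|+|\xi'(s)|\le2^{-T}\qquad\text{for }\eta\le|s|\le1 .$$
*The constant $C$ is absolute.*

**Proof.** The odd function $g(s)=(3s-s^3)/2$ maps $[-1,1]$ increasingly onto itself. On $[0,\frac12]$ we have $g(s)\ge\frac{11}8s$. On $[0,1]$ we have $1-g(s)\le\frac32(1-s)^2$ and $g'(s)\le\min\{\frac32,3(1-s)\}$.

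Hence $k_1=3\lceil\log_2(1/\eta)\rceil$ iterations map $[\eta,1]$ into $[\frac12,1]$, and $k_2$ further iterations bring it within $(3/4)^{2^{k_2}}$ of $1$. For $k=k_1+k_2+1$, the derivative of $g^{\circ k}$ is at most $(3/2)^k$ on $[-1,1]$ and at most $3(3/2)^k(3/4)^{2^{k_2}}$ on $[\eta,1]$. Take $k_2=\lceil\log_2T\rceil+C$ and $\xi=(1+g^{\circ k})/2$. $\square$

### 3.2 A Partition of Unity with Few Switching Neurons

For knots $t_1<\dots<t_J$ we set $t_0=-\infty$, $t_{J+1}=t_{J+2}=\infty$ and
$$I_i=(t_i,t_{i+2}),\qquad i=0,\dots,J.$$
We use Evdokimov's theorem on snake-in-the-box codes [8]; see also [1]. It states that, for an absolute $c>0$ and every $k$, the edge graph of the cube $\{\pm1\}^k$ contains an induced path with at least $c2^k$ vertices. Here *induced* means that only consecutive vertices of the path are adjacent in the cube.

**Proposition 3.4.** *For any knots there is a NN $\Phi$ with*
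$$Z_1(\Phi)=0,\quad Z(\Phi)\le\log_2J+C,\quad L(\Phi)\le C\log(J+1),\quad M(\Phi)\le CJ\log^2(J+1),$$
*whose outputs $\phi_0,\dots,\phi_J:\mathbb R\to\mathbb R$ satisfy $\sum_i\phi_i=1$ and $\phi_i=0$ outside $I_i$.*

*If the knots lie in $[0,1]$ and have gaps at least $\gamma\in(0,\frac12]$, then $|\phi_i|+|\phi_i'|\le\gamma^{-CJ}$ on $[0,1]$. The constant $C$ is absolute.*

**Proof.** Choose an induced path $g^0,\dots,g^J$ in $\{\pm1\}^k$ with $k\le\log_2J+C$. After a reflection, $g^J=(1,\dots,1)$. Let $j(i)$ be the coordinate in which $g^{i-1}$ and $g^i$ differ, and put
$$q_j(y)=\prod_{i:\,j(i)=j}(y-t_i),\qquad j=1,\dots,k .$$
On $(t_i,t_{i+1})$, the polynomial $q_j$ has the sign $g^i_j$.

Let $H_i$ be the polynomial of degree less than $2J$ with $H_i(t_{i'})=\delta_{ii'}$ and $H_i'(t_{i'})=0$ for $1\le i'\le J$. The polynomials $\pi_j=\sum_{i:\,j(i)=j}H_i$ sum to $1$. Since $\pi_j$ vanishes to second order at every $t_i$ with $j(i)\ne j$, we can write $\pi_j=a_j\prod_{l\ne j}q_l^2$ with a polynomial $a_j$. Define
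$$\phi_i=\sum_{j\ne j(i)}a_j\prod_{l\ne j}\rho^2(g^i_lq_l),$$
where for $i=0$ the sum runs over all $j$.

On $(t_{i'},t_{i'+1})$, the $j$-th term equals $\pi_j$ if $g^i$ and $g^{i'}$ agree outside coordinate $j$. Otherwise it vanishes. The path is induced, and $j(i+1)\neq j(i)$. So, with $\pi_{j(0)}:=0$,
$$\phi_i=1-\pi_{j(i)}\ \text{ on }(t_i,t_{i+1}),\qquad\phi_i=\pi_{j(i+1)}\ \text{ on }(t_{i+1},t_{i+2})\ \text{ if }i<J,$$
and $\phi_i=0$ on all other intervals. By continuity, this proves the claims on the sum and the supports.

Because $\rho^2(-q_l)=q_l^2-\rho^2(q_l)$, only $k$ switching neurons are needed. The rest of the network evaluates $2k$ polynomials of degree less than $2J$ and at most $(J+1)k$ products of $k$ factors. This gives the depth and size.

Finally, $H_i=(1-2\ell_i'(t_i)(y-t_i))\ell_i^2$, where $\ell_i$ is the Lagrange polynomial. On $[0,1]$ we have $|\ell_i|\le\gamma^{-J}$ and $|\ell_i'|\le J\gamma^{-J}$, which gives the last claim. $\square$

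The functions $\phi_i$ need not be nonnegative.

## 4 Switching Neurons in the Emulation of Lagrangean Finite Element Spaces

We say that $\Phi$ *emulates* $\mathrm S_p(\mathcal T)$ if its outputs coincide on $\overline{\mathrm D}$ with the Lagrangean basis. Every function in $\mathrm S_p(\mathcal T)$ is then realized by changing only the output layer.

### 4.1 Lower Bounds

**Proposition 4.1.** *Let $\mathcal T$ be regular and $p\in\mathbb N$.*

*(i) For almost every $u\in\mathrm S_p(\mathcal T)$, each NN that realizes $u$ on $\mathrm D$ has $Z\ge\log_2n$.*

*(ii) Each NN that emulates $\mathrm S_p(\mathcal T)$ has $Z\ge\log_2 n$ and $Z_1\ge\Delta-d$. For $d=2,3$ it has $Z_1\ge\mathfrak s/8$.*

**Proof.** If $v$ is a vertex of $K$ but not of $K'$, then $\theta_v$ has different polynomial pieces on $K$ and $K'$. So outside a finite union of proper subspaces, $u$ has $n$ distinct pieces. Each piece agrees on a set of positive measure, hence identically, with a polynomial from Lem. 3.2. This proves (i) and the first claim of (ii).

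Let $v$ be a vertex with neighbors $w_1,\dots,w_\Delta$. For a function $h$ computed by a neuron, let $\partial h\in\mathbb R^\Delta$ list its one-sided derivatives at $v$ in the directions $w_i-v$. All activations except $\rho$ are $C^1$. By the chain rule and induction over the layers, every $\partial h$ lies in the span of the $d+Z_1$ vectors that belong to the inputs and the ReLU neurons. This span contains the unit vectors $\partial\theta_{w_i}$. Hence $d+Z_1\ge\Delta$.

As $n\ge2$, we have $\Delta\ge d+1$, so $\Delta-d\ge\Delta/(d+1)$. For $d=2$ we have $\mathfrak s\le\Delta$. For $d=3$, Euler's formula on the link of a vertex gives $\mathfrak s\le2\Delta$. $\square$

### 4.2 Sharing ReLU Neurons between Patches

Let $\lambda_{K,v}$ be the barycentric coordinates of $K$, regarded as affine functions on $\mathbb R^d$. Put $g_K=\sum_{v}\rho(-\lambda_{K,v})$, with the sum over the vertices of $K$.

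**Lemma 4.2.** *Let $A=C(\mathrm D)/\min_Kr_K$ with $C(\mathrm D)$ sufficiently large. For all $\mathcal T'\subset\mathcal T$ and $v\in\mathcal V$,*
$$\theta_v=\max\big(\{0\}\cup\{\lambda_{K,v}-Ag_K: K\in\mathcal T',\ v\in K\}\big)\qquad\text{on }\textstyle\bigcup\mathcal T' . \tag{4.1}$$

**Proof.** Separating positive and negative barycentric coordinates gives $x=(1+g_K(x))x'-g_K(x)x''$ with $x',x''\in K$. Hence $\operatorname{dist}(x,K)\le h_Kg_K(x)$.

The function $\lambda_{K,v}-\theta_v$ vanishes on $K$, and its Lipschitz constant on $\overline{\mathrm D}$ is at most $C/\min_Kr_K$. So every entry of the maximum is at most $\theta_v$ on $\overline{\mathrm D}$. On $K\in\mathcal T'$, equality is attained by the entry of $K$ if $v\in K$, and by $0$ otherwise. $\square$

On a patch of boundedly many elements, (4.1) needs boundedly many ReLUs. The next result lets all patches share a bounded supply of them.

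**Proposition 4.3.** *Let knots $t_1<\dots<t_J$ and a map $q:\overline{\mathrm D}\to\mathbb R^m$ be given. Assume that each set*
$$U_{\mathbf i}=q^{-1}(I_{i_1}\times\dots\times I_{i_m}),\qquad\mathbf i\in\{0,\dots,J\}^m,$$
*is covered by at most $B$ elements. Then, for every $p$, there is a NN $\Psi$ that maps $(x,q(x))$ to the values at $x\in\overline{\mathrm D}$ of the Lagrangean basis of $\mathrm S_p(\mathcal T)$, and*
$$Z_1(\Psi)\le2\cdot3^m(d+1)B,\qquad Z(\Psi)\le Z_1(\Psi)+m(\log_2J+C_0),$$
$$L(\Psi)\le C\log\big((J+1)(p+1)\big),\qquad M(\Psi)\le C\big(J^m+J\log^2(J+1)+p^dn\big).$$
*Here $C_0$ is absolute and $C=C(d,m,B)$.*

**Proof.** Step 1 constructs selectors, Step 2 computes the hat functions, and Step 3 raises the degree.

**Step 1.** Take the $\phi_i$ from Prop. 3.4 and put $\psi_i=\phi_{i-1}+\phi_i+\phi_{i+1}$, omitting undefined terms. Where $\phi_i\ne0$, all $\phi_{i'}$ with $|i-i'|\ge2$ vanish. At such points $\psi_i=1$, and $\psi_{i'}=0$ for $|i-i'|\ge3$.

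Let $\phi_{\mathbf i}=\prod_l\phi_{i_l}\circ q_l$ and $\psi_{\mathbf i}=\prod_l\psi_{i_l}\circ q_l$. Then $\sum_{\mathbf i}\phi_{\mathbf i}=1$, each $\phi_{\mathbf i}$ vanishes outside $U_{\mathbf i}$, and
$$\psi_{\mathbf i'}(x)=\delta_{\mathbf i\mathbf i'}\qquad\text{if }\phi_{\mathbf i}(x)\ne0\text{ and }\mathbf i'\equiv\mathbf i \pmod 3. \tag{4.2}$$

**Step 2.** Apply (4.1) to the elements that cover $U_{\mathbf i}$. The functions $g_K$ need at most $(d+1)B$ ReLUs. By $\max\{s,t\}=s+\rho(t-s)$, so do the maxima. Thus, with $N=2(d+1)B$, there are affine functions $F_{\mathbf i,l}$ and $G_{\mathbf i,v}$ such that the recursion
$$z_{\mathbf i,l}=\rho\big(F_{\mathbf i,l}(x,z_{\mathbf i,1},\dots,z_{\mathbf i,l-1})\big),\qquad l=1,\dots,N,$$
gives $\theta_v(x)=G_{\mathbf i,v}(x,z_{\mathbf i})$ on $U_{\mathbf i}$. For each $\mathbf i$, at most $(d+1)B$ of the $G_{\mathbf i,v}$ are nonzero.

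The network runs just one recursion for each residue class $\mathbf e\in\{0,1,2\}^m$:
$$z^{\mathbf e}_l=\rho\Big(\sum_{\mathbf i\equiv\mathbf e}\psi_{\mathbf i}(x)\,F_{\mathbf i,l}(x,z^{\mathbf e}_1,\dots,z^{\mathbf e}_{l-1})\Big),\qquad l=1,\dots,N .$$
If $\phi_{\mathbf i}(x)\ne0$ and $\mathbf i\equiv\mathbf e$, then $z^{\mathbf e}=z_{\mathbf i}$, by (4.2) and induction on $l$. Consequently
$$\theta_v(x)=\sum_{\mathbf e}\sum_{\mathbf i\equiv\mathbf e}\phi_{\mathbf i}(x)\,G_{\mathbf i,v}(x,z^{\mathbf e})\qquad\text{for all }x\in\overline{\mathrm D}.$$
Beyond $m$ copies of the NN in Prop. 3.4, we have used $3^mN$ ReLUs, depth $C$ and size $CJ^m$.

**Step 3.** This step is taken from [14] and [22, Sect. 4.2]. The basis function of the node $\sum_k\alpha_kv_k/p$ in an element with vertices $v_0,\dots,v_d$ is $\prod_k\binom{p\theta_{v_k}}{\alpha_k}$. Evaluate the polynomials $\binom{p\theta_v}{\alpha}$, $1\le\alpha\le p$, once per vertex, and form one product per node. This is an arithmetic NN of depth $C\log(p+1)$ and size $C(p^2|\mathcal V|+p^dn)\le Cp^dn$. $\square$

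### 4.3 Mapping the Partition into a Grid

A *cell* is a closed unit cube in $\mathbb R^m$ with integer corners. A continuous map $f:\overline{\mathrm D}\to[0,S]^m$, $S\in\mathbb N$, has *congestion at most $B$* if the preimage of each cell is covered by at most $B$ elements.

By Prop. 4.3, such a map will cost $\log_2(S^m)+O(1)$ switching neurons. We therefore want bounded congestion in a grid of fixed dimension and volume $O(n)$. Our construction draws on separator-based graph layouts [4] and on the random placement of vertices in [12].

Consider maps $f$ that are affine on each element. The sets $P_v=\{\theta_v\ge1/(d+1)\}$ cover $\overline{\mathrm D}$. We say that $v$ *hits* a cell $Y$ if $f(P_v)\cap Y\ne\emptyset$. This depends only on the values of $f$ at $v$ and its neighbors.

**Lemma 4.4.** *Let $v$ belong to $s(v)$ elements. Fix $f(w)$ for all vertices $w\ne v$, and let $f(v)$ be uniformly distributed in an $m'$-dimensional cube of side $t\ge1$ in $\mathbb R^m$. Then $v$ hits a given cell with probability at most $C(d,m)\,s(v)\,t^{d-m'}$.*

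**Proof.** Suppose that $x\in P_v\cap K$ and $f(x)\in Y$. Then
$$f(v)=\theta_v(x)^{-1}\Big(f(x)-\sum_{w\ne v}\theta_w(x)f(w)\Big).$$
So $f(v)$ is within distance $(d+1)\sqrt m$ of the affine hull of the center of $Y$ and the images of the other $d$ vertices of $K$. This hull has dimension at most $d$. The points of the cube within that distance of it are covered by $Ct^d$ unit balls. Now sum over $K\ni v$. $\square$

**Proposition 4.5.** *(i) For every regular $\mathcal T$ and every $m\ge d+2$ there is a map of congestion at most $(d+1)m\,\mathfrak s$ with $S^{m-d-1}\le C(d,m)\,n$.*

*(ii) There are $m\geq 2$, $B$ and $C$, depending only on $d$ and $\kappa$, such that every $\kappa$-shape-regular $\mathcal T$ admits $f\in\mathrm S_1(\mathcal T)^m$ of congestion at most $B$ with $S^m\le Cn$.*

**Proof of (i).** We work on the barycentric subdivision of $\mathcal T$. Its vertices fall into $d+1$ classes of pairwise nonadjacent vertices. It satisfies $\sum_vs(v)\le C(d)n$, and each of its sets $P_v$ is covered by $\mathfrak s$ elements of $\mathcal T$.

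Choose the $f(v)$ independently and uniformly in $[0,S]^m$. Conditionally on the values outside one class, the vertices of that class hit a given cell independently. By Lem. 4.4, the probability that some cell is hit by $m+1$ vertices of one class is at most
$$(d+1)(3S)^m(CnS^{d-m})^{m+1}.$$
This is less than $1$ when $S^{m-d-1}\ge C'n$ with $C'(d,m)$ large. Take the least such $S$. $\square$

**Proof of (ii).** There are four steps. Step 1 recalls separators. Step 2 assigns the vertices to dyadic cubes. Step 3 uses two coordinates of $f$ to keep different levels apart, and Step 4 chooses the other coordinates at random. All constants depend only on $d$ and $\kappa$.

**Step 1.** The separator theorem of [20] concerns graphs whose vertices are balls in $\mathbb R^d$ with disjoint interiors, such that each ball, dilated by a factor $A$ about its center, meets all its neighbors. From such a graph with $N$ vertices one can delete $C(d,A)N^{1-1/d}$ vertices so that every remaining component has at most $\frac{d+1}{d+2}N$ vertices.

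The theorem applies to every subgraph of the edge graph of $\mathcal T$. Indeed, place $d+1$ balls of radius $r_K/(d+1)$ with disjoint interiors in each $K$, and give every vertex its own ball in an incident element.

As in [17], we iterate until all components have at most $\mu$ vertices. Splitting a component with $N>\mu$ vertices costs $CN^{-1/d}$ deletions per vertex, and these costs form a geometric series. Hence:

$(\ast)$ *For $W\subset\mathcal V$ and $\mu\ge1$, deleting at most $C_1|W|\mu^{-1/d}$ vertices from $W$ leaves components with at most $\mu$ vertices.*

**Step 2.** Put $\alpha=1-\frac1{2d}\ge\frac34$. Fix $m\ge2d(d+4)$ so large that $k=2^m$ satisfies
$$\Delta(1+2C_1)k^{-1/(2d)}\le\tfrac12 .$$
Let $S\ge8$ be the least power of $2$ with $S^m\ge|\mathcal V|$. Then $S^m\le Cn$. A dyadic subcube of $[0,S]^m$ has *level* $j$ if its side is $2^j$. It has $k$ children.

We partition $\mathcal V$ into sets $V_Q$, indexed by the dyadic cubes of level at least $3$, with these properties:

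* (a) if $v\in V_Q$ and $w\in V_{Q'}$ are adjacent, then $Q=Q'$ or one cube is a child of the other;
* (b) $|V_Q|\le C_2k^{\alpha j}$ if $Q$ has level $j$.

We proceed from the root. A cube $Q$ of level $j$ receives a set $W_Q$ of unassigned vertices. Let $\partial W_Q$ consist of the vertices in $W_Q$ that have a neighbor outside $W_Q$. We maintain
$$|W_Q|\le k^j\Big(1+\sum_{i>j}k^{1-i/2}\Big)\le2k^j,\qquad|\partial W_Q|\le k^{\alpha j}. \tag{4.3}$$
The root receives $\mathcal V$. At level $3$ we set $V_Q=W_Q$.

For $j\ge4$, apply $(\ast)$ to $W_Q$ with $\mu=k^{j/2}$. Let $V_Q$ consist of the deleted vertices and $\partial W_Q$, so that $|V_Q|\le(1+2C_1)k^{\alpha j}$. Mark the vertices of $W_Q\setminus V_Q$ that have a neighbor in $V_Q$. There are at most $\Delta|V_Q|$ of them.

Sort the components of $W_Q\setminus V_Q$ by decreasing size, padding with empty sets. Deal them to the children in rounds, one component per child and round. Within a round, components with more marks go to children with fewer marks so far.

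By telescoping, the total sizes received by two children differ by at most $\mu$. By induction over the rounds, so do their numbers of marks. Each child thus exceeds both averages by at most $\mu$. This gives the first bound of (4.3) for a child $Q'$. Moreover, $\partial W_{Q'}$ consists of marked vertices, so
$$|\partial W_{Q'}|\le\Delta(1+2C_1)k^{\alpha j-1}+k^{j/2}\le\big(\tfrac12+k^{-1/4}\big)k^{\alpha(j-1)}\le k^{\alpha(j-1)} .$$
This proves (4.3) and (b).

Two adjacent vertices stay in the same set $W_Q$ until one of them is assigned. The other is then assigned to the same cube, or it lies in $\partial W_{Q'}\subset V_{Q'}$ for a child $Q'$. This proves (a).

**Step 3.** Number the coordinates $0,\dots,m-1$. Let $v\in V_Q$, where $Q$ has level $j$ and parent $\widehat Q$. The parent of the root is taken to be $[0,2S]^m$. Define $f(v)$ as follows:

* its coordinate $j\bmod2$ is that of the center of $Q$;
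* its coordinate $(j+1)\bmod2$ is that of the center of $\widehat Q$;
* its other $m-2$ coordinates are uniformly distributed in the corresponding sides of $Q$, with all choices independent.

The center of $\widehat Q$ is a corner of the closed cube $Q$, so $f(v)\in Q$.

For $K\in\mathcal T$, let $Q_K$ be the largest cube to which a vertex of $K$ is assigned, and let $j$ be its level. By (a), all vertices of $K$ are assigned to $Q_K$ or its children. Hence $f(K)\subset Q_K$. Also, the coordinate $j\bmod 2$ of $f$ is constant on $K$, and its value is an odd multiple of $2^{j-1}$. That value determines $j$.

On a cell $Y$, each of the coordinates $0$ and $1$ takes two integer values. So the elements with $f(K)\cap Y\ne\emptyset$ have at most four different levels. Since $Y$ meets at most $k$ cubes of each level, there are at most $4k$ possible cubes $Q_K$. The vertices that hit $Y$ therefore lie in at most $4k(k+1)$ of the sets $V_Q$.

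**Step 4.** For an integer $\beta\ge m$, let $E_Q$ be the event that some cell is hit by $\beta$ pairwise nonadjacent vertices of $V_Q$. Let $t\ge8$ be the side of $Q$. Only the at most $(3t)^m$ cells that meet $\widehat Q$ can be hit.

Given $\beta$ pairwise nonadjacent vertices, their hits are independent conditionally on the values of $f$ at all other vertices. By Lem. 4.4, (b) and $m\ge2d(d+4)$,
$$\mathbb P(E_Q)\le(3t)^m\big(C_3\,t^{\alpha m}\,t^{d+2-m}\big)^\beta\le(3t)^m(C_3t^{-2})^\beta .$$
If $t\ge C_3$, this is at most $3^m8^{m-\beta}$. If $t<C_3$, then $E_Q$ is empty once $\beta>C_2C_3^m$.

By (a), $E_Q$ depends only on vertices assigned to $Q$, its parent and its children. So it shares random variables with at most $(k+1)^2$ other events. By the Lovász local lemma [2, Cor. 5.1.2], all events can be avoided if
$$e\,\big((k+1)^2+1\big)\max_Q\mathbb P(E_Q)\le1.$$
This holds for a sufficiently large constant $\beta$.

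For such an $f$, each cell is hit by fewer than $(\Delta+1)\beta$ vertices of each $V_Q$. Every $P_v$ is covered by $\mathfrak s$ elements. With Step 3, the congestion is at most $4k(k+1)(\Delta+1)\beta\,\mathfrak s$. $\square$

### 4.4 Exact Emulation with the Optimal Number of Switching Neurons

**Theorem 4.6.** *Let $\mathcal T$ be a regular partition with $n$ elements, and let $p\in\mathbb N$.*

*(i) For every $\eta>0$, the space $\mathrm S_p(\mathcal T)$ is emulated by a NN $\Phi$ with*
$$Z(\Phi)\le(1+\eta)\log_2n+C(d,\eta)\,\mathfrak s,\qquad Z_1(\Phi)\le C(d,\eta)\,\mathfrak s .$$

*(ii) If $\mathcal T$ is $\kappa$-shape regular, it is emulated by a NN $\Phi$ with*
$$Z(\Phi)\le\log_2n+C(d,\kappa),\qquad Z_1(\Phi)\le C(d,\kappa).$$
*With $\Gamma=\log_2(2\operatorname{diam}(\mathrm D)/\min_Kh_K)$ and $C=C(\mathrm D,\kappa)$, this NN satisfies*
$$L(\Phi)\le C(\Gamma+\log(p+1)),\qquad M(\Phi)\le C(p^d+\Gamma)\,n .$$

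**Proof.** Take $f$, $S$ and the congestion bound $B$ from Prop. 4.5. In case (i), choose $m$ with $m/(m-d-1)\le1+\eta$. By the Weierstrass theorem there is a polynomial map $q$ with $|q-f|_\infty\le1$ on $\overline{\mathrm D}$. It is realized by an arithmetic NN.

Use the knots $t_i=i$ for $1\le i\le S$. If $q_l(x)\in I_i$, then $f_l(x)\in[i-1,i+3]$. So each $U_{\mathbf i}$ is covered by $4^mB$ elements, and Prop. 4.3 gives all bounds on $Z$ and $Z_1$.

It remains to choose $q$ economically in case (ii), where $f=\sum_vf(v)\theta_v$. Formula (4.1) with $\mathcal T'=\mathcal T$ computes $\theta_v$ with boundedly many ReLUs. Its coefficients, and on $\overline{\mathrm D}$ the arguments of its ReLUs, are bounded by $H/2$ for some $H=2^{C\Gamma}$.

Replace each $\rho(z)$ by $z\,\xi(z/H)$, where $\xi$ comes from Lem. 3.3 with parameters $2^{-T}$ and $T$. For $|z|\le H$ this changes the value by at most $H2^{-T}$. The errors pass through boundedly many steps, each with Lipschitz constant at most $2^{C\Gamma}$.

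Since $S|\mathcal V|\le2^{C\Gamma}$, a choice $T\simeq\Gamma$ approximates every $\theta_v$ within $1/(S|\mathcal V|)$. This yields $q$ with depth $C\Gamma$ and size $C\Gamma n$. Adding the bounds of Prop. 4.3 completes the proof. $\square$

**Remark 4.7.** The size in (ii) is $O(\dim\mathrm S_p(\mathcal T))$ whenever $p^d\gtrsim\Gamma$. On quasi-uniform partitions of mesh width $h$ this holds for all $p$, because one can take $m=d$ and $q(x)=f(x)=(x-x_0)/h$. All constants then also depend on $\mathrm D$ and on the quasi-uniformity.

On geometric meshes, the term $\Gamma$ can be avoided in both size and depth.

**Corollary 4.8.** *The function $u_p$ of Prop. 2.1 is realized exactly by a NN with*
$$Z\le\tfrac1\delta\log_2p+C,\qquad Z_1\le C,\qquad L\le C\log(p+1),\qquad M\le Cp^{d+1/\delta},$$
*where $C$ is independent of $p$.*

**Proof.** The function $q(x)=r(x)^2=\min_{c\in\mathcal S}|x-c|^2$ needs fewer than $|\mathcal S|$ ReLUs. Take $m=1$ and the knots $\sigma^{2J}<\dots<\sigma^4<\sigma^2$, where $J\simeq p^{1/\delta}$ is the number of layers. Each $U_i$ meets boundedly many layers, so Prop. 4.3 applies with bounded $B$. $\square$

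## 5 Switching Neurons and Depth for Weighted Gevrey Regular Functions

An approximation need not be a FE function. This allows switching neurons to be traded for depth.

**Theorem 5.1.** *Let $d\in\{2,3\}$, $b\in(0,1)$ and $\delta\ge1$. For $0<\varepsilon\le1/4$ put $\lambda_\varepsilon=\log_2(1/\varepsilon)$.*

*(i) For every $u\in\mathcal G^\delta_b$ there is a constant $C$ with the following property. For all $\varepsilon$ and all $L\ge C\log_2\lambda_\varepsilon$, some NN $\Phi$ of depth at most $L$ satisfies $\|u-\mathrm R(\Phi)\|_{H^1(\mathrm D)}\le\varepsilon$ and*
$$Z(\Phi)\le\max\{0,\log_2(\lambda_\varepsilon/L)\}+C,\qquad Z_1(\Phi)\le5|\mathcal S|,\qquad M(\Phi)\le C\lambda_\varepsilon^{1+\delta d}.$$

*(ii) Let $c\in\mathcal S$ and $b<a<1$. Then $u(x)=|x-c|^a$ belongs to $\mathcal G^\delta_b$, and every NN with $\|u-\mathrm R(\Phi)\|_{H^1(\mathrm D)}\le\varepsilon$, whatever its size, satisfies*
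$$2^{Z(\Phi)}\big(L(\Phi)+\log_2\lambda_\varepsilon\big)\ge\lambda_\varepsilon/C,$$
*with $C$ independent of $\varepsilon$ and $\Phi$.*

### 5.1 The Upper Bound

**Proof of Thm. 5.1(i).** Step 1 provides local Taylor polynomials, and Step 2 constructs cutoffs for them. Step 3 glues them together, and Step 4 counts neurons and weights.

By scaling, assume $\operatorname{diam}\mathrm D\le1$. Let $\lambda$ and $\Lambda$ be integers with $\log_2\lambda\le\Lambda\le\lambda$. Put $\tau=2^{-\lambda}$ and $\mathrm D_\tau=\{x\in\mathrm D:r(x)\ge\tau\}$. A small $\vartheta>0$ will be fixed in Step 3, and $\lambda$ is assumed large in terms of $\vartheta$. Constants $C$ in Steps 1–3 are independent of $\vartheta$, $\lambda$ and $\Lambda$. We write $|g|_1=|g|+|\nabla g|$.

**Step 1.** Choose a maximal separated set in each dyadic shell around $\mathcal S$. This covers $\mathrm D_\tau$ by balls $B_\nu=B(x_\nu,h_\nu)$, $1\le\nu\le N$, where
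$$x_\nu\in\mathrm D_\tau,\qquad r_\nu=r(x_\nu),\qquad h_\nu=\vartheta\lambda^{1-\delta}r_\nu,\qquad N\le C\vartheta^{-d}\lambda^{1+(\delta-1)d}\le2^\lambda .$$
Let $T_\nu$ be the Taylor polynomial of $u$ of degree $\lambda$ at $x_\nu$. Each point of $\mathrm D\cap2B_\nu$ is joined to $x_\nu$ by a path in $\mathrm D$ of length at most $Ch_\nu\le r_\nu/2$. Repeated integration along this path and (2.1) give
$$|u-T_\nu|_1\le C^{\lambda}((\lambda+1)!)^\delta\, r_\nu^{-\lambda-3}\,\frac{h_\nu^\lambda}{\lambda!}\le(C\vartheta)^\lambda\qquad\text{on }\mathrm D\cap2B_\nu . \tag{5.1}$$
On all of $\mathrm D_\tau$, (2.1) gives $|u|_1+|T_\nu|_1\le2^{C\lambda^2}$.

**Step 2.** For $c\in\mathcal S$ let $\omega_{c,t}=\rho(y)-\rho(y-1)$, where $y=(4t^2-|x-c|^2)/(3t^2)$. This function equals $1$ on $B(c,t)$, vanishes outside $B(c,2t)$, and has gradient at most $2/t$.

Put $J=\lceil\lambda/\Lambda\rceil+1$ and $s_i=r_02^{-(J-i)\Lambda}$ for $1\le i\le J$. Take the $\phi_i$ of Prop. 3.4 for the knots $s_i^2$. Their gaps are at least $2^{-C\lambda}$.

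If $2r_\nu>s_{J-1}$, set $\zeta_\nu=1$. Otherwise, let $c$ be the singular point nearest to $x_\nu$, and let $i$ be minimal with $2r_\nu\le s_i$. Then $i\ge2$, because $s_1\le\tau$. Set
$$\zeta_\nu=\omega_{c,r_0}\sum_{i'<i}\phi_{i'}(r^2).$$
This function equals $1$ on $B(c,s_i)$ and vanishes outside $B(c,s_{i+1})$, where $s_{i+1}<2\cdot4^\Lambda r_\nu$.

In both cases, with $R_\nu=3\cdot4^\Lambda r_\nu/r_0$, we have on $\mathrm D$
$$\zeta_\nu=1\text{ in }2B_\nu,\qquad\zeta_\nu=0\text{ outside }B(x_\nu,R_\nu),\qquad|\zeta_\nu|_1\le2^{C\lambda^2}.$$

The ratio $\eta=(h_\nu/R_\nu)^2\ge2^{-C\lambda}$ does not depend on $\nu$. Take $\xi$ from Lem. 3.3 with this $\eta$ and $T=\lambda^3$, and define
$$\chi_\nu(x)=\zeta_\nu(x)\;\xi\Big(\frac{2h_\nu^2-|x-x_\nu|^2}{R_\nu^2}\Big).$$
The argument of $\xi$ lies in $[-1,1]$ on $B(x_\nu,R_\nu)$. It is at least $\eta$ on $B_\nu$ and at most $-\eta$ outside $2B_\nu$. Hence, on $\mathrm D$,
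$$\begin{aligned}&0\le\chi_\nu\le1,\quad|\nabla\chi_\nu|\le2^{C\lambda}&&\text{in }2B_\nu,\\&|1-\chi_\nu|_1\le2^{-\lambda^3/2}&&\text{in }B_\nu,\\&|\chi_\nu|_1\le2^{-\lambda^3/2}&&\text{outside }2B_\nu.\end{aligned} \tag{5.2}$$

**Step 3.** Let $w=\sum_\nu T_\nu\chi_\nu\prod_{\mu<\nu}(1-\chi_\mu)$. By telescoping,
$$u-w=\sum_\nu(u-T_\nu)\chi_\nu\prod_{\mu<\nu}(1-\chi_\mu)+u\prod_\mu(1-\chi_\mu).$$
By (5.2), every product of distinct factors $1-\chi_\mu$ has modulus at most $2$ and gradient at most $2^{C\lambda}$.

Fix $x\in\mathrm D_\tau$. By (5.1), the terms with $x\in2B_\nu$ contribute at most $2^{C\lambda}(C\vartheta)^\lambda$ to $|u-w|_1(x)$. The other terms of the sum contribute at most $2^{C\lambda^2-\lambda^3/2}$. So does the last product, because $x$ lies in some $B_\mu$. We now fix $\vartheta$ so small that $|u-w|_1\le\tau^2$ almost everywhere on $\mathrm D_\tau$, for all large $\lambda$.

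The network will realize
$$\tilde u=\sum_{c\in\mathcal S}\omega_{c,\tau}\,\bar u_{c,\tau}+\Big(1-\sum_{c\in\mathcal S}\omega_{c,\tau}\Big)w .$$
By (2.2) and the bound just proved, $\|u-\tilde u\|_{H^1(\mathrm D)}\le C\tau^b+C\tau\le C2^{-b\lambda}$.

**Step 4.** ReLUs occur only in $r^2$, $\omega_{c,r_0}$ and $\omega_{c,\tau}$, so $Z_1\le5|\mathcal S|$. The single copy of the NN in Prop. 3.4 adds at most $\log_2(\lambda/\Lambda)+C$ switching neurons.

All distinct functions $\zeta_\nu$ together need size $C\lambda^2$ and depth $C\log\lambda$. Each $T_\nu$ needs size $C\lambda^d$ and depth $C\log\lambda$. Each copy of $\xi$ needs size and depth $C\Lambda$.

Finally, $w$ is the value at $0$ of the composition of the $N$ affine maps $z\mapsto T_\nu\chi_\nu+(1-\chi_\nu)z$. Composing their coefficient pairs along a binary tree needs size $CN$ and depth $C\log N$.

The total depth is at most $C'\Lambda$. Including the values carried between layers, the size is at most
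$$C\lambda^2+CN(\lambda^d+\Lambda)\le C\lambda^{1+\delta d}.$$
Choose $\lambda\simeq\lambda_\varepsilon$ large enough for accuracy $\varepsilon$, and $\Lambda=\min\{\lambda,\lfloor L/C'\rfloor\}$. The assumption on $L$ ensures $\Lambda\ge\log_2\lambda$. $\square$

### 5.2 The Lower Bound

A polynomial from Lem. 3.2 may be active on many separate scales. We must therefore bound the logarithmic measure of an arbitrary set on which it resembles a singular power. The argument is a variant of Beurling's minimum modulus estimate [3].

**Lemma 5.2.** *Let $0<a<1$ and $0<t_*<1$, and let $G$ be a polynomial of degree at most $k$. If $\frac12\le|G(t)|\,t^{1-a}\le2$ on a measurable set $E\subset[t_*,1]$, then*
$$\int_E\frac{dt}t\le C(a)\log\big(2+k\log(4/t_*)\big).$$

**Proof.** Assume $E\ne\emptyset$, and put $t_0=(4e)^{1/(1-a)}\inf E$. The part of $E$ below $t_0$ contributes at most $C(a)$, so we may assume $t_0<1$. Let $\mu=2t_0^{a-1}$ and
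$$X(t)=\log\max_{z\in\mathbb C,\,|z|\le t}\frac{|G(z)|}\mu .$$
Then $|G|\le\mu$ on $E\cap[t_0,1]$. Also $|G(\inf E)|\ge e\mu$, so $X(t_0)\ge1$.

For $t\ge t_0$, consider $h=X(4t)-\log(|G|/\mu)$ on the disc $|z|<4t$. We claim that, with an absolute constant,
$$\int_t^{2t}h(s)\,ds\le Ct\,h(z_0)\qquad\text{for }|z_0|=t. \tag{5.3}$$
By the Poisson–Jensen formula, $h$ is the sum of a nonnegative harmonic function and of Green functions $g(\cdot,\zeta)$ of the disc. Harnack's inequality gives (5.3) for the harmonic part and for the poles with $|\zeta|\ge3t$. For $|\zeta|<3t$, it follows from $g(z_0,\zeta)\ge1/C$ and $g(s,\zeta)\le\log(8t/|s-\zeta|)$. This proves the claim.

Choose $z_0$ with $h(z_0)=X(4t)-X(t)$. Since $h\ge0$, and $h\ge X(4t)$ on $E\cap[t,2t]$,
$$\int_{E\cap[t,2t]}\frac{ds}s\le C\,\frac{X(4t)-X(t)}{X(4t)}\le C\log\frac{X(4t)}{X(t)} .$$
Summing over $t=2^it_0\le1$, $i\ge0$, gives the bound $2C\log(X(4)/X(t_0))$. The maximum principle for $G(z)/z^k$ on $|z|\ge t_0$ yields $X(4)\le X(t_0)+k\log(4/t_0)$. Since $X(t_0)\ge1$, the lemma follows. $\square$

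**Proof of Thm. 5.1(ii).** By homogeneity and analyticity, $|D^\alpha u(x)|\le C^{k+1}k!\,|x-c|^{a-k}$ for $|\alpha|=k$. As $a>b$, this gives $u\in\mathcal G^\delta_b$.

It suffices to prove the inequality for small $\varepsilon$. Integration in polar coordinates about $c$ yields a unit vector $e$ such that $w(t)=\mathrm R(\Phi)(c+te)$ satisfies
$$\int_0^{r_0}|w'(t)-at^{a-1}|^2\,t^{d-1}\,dt\le C\varepsilon^2 .$$
For $t\in[\sqrt\varepsilon,r_0]$ we have $t^{2a-2+d}\ge\varepsilon^2$. So the subset of this interval on which $|w'(t)t^{1-a}/a-1|>\frac12$ has measure at most $C$ with respect to $dt/t$. Its complement in the interval has measure at least $\frac12\log(1/\varepsilon)-C$.

By Lem. 3.2, this complement is, up to a null set, a union of at most $2^{Z(\Phi)}$ sets, on each of which $w'/a$ is a polynomial of degree at most $2^{L(\Phi)}$. Applying Lem. 5.2 with $t_*=\sqrt\varepsilon$ to each set gives
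$$\tfrac12\log(1/\varepsilon)-C\le C\,2^{Z(\Phi)}\big(L(\Phi)+\log_2\lambda_\varepsilon\big).\qquad\square$$

## 6 Conclusions

A network with $Z$ switching neurons has at most $2^Z$ polynomial pieces. Thm. 4.6 shows that, up to a constant factor, this count is the only obstruction to emulating Lagrangean FE spaces on shape-regular partitions. Without shape regularity, for $d=2,3$, the vertex degree is the only further quantity that affects the order of $Z$. For weighted Gevrey classes, Thm. 5.1 determines $Z$ up to an additive constant at every depth above $C\log|\log\varepsilon|$, while retaining the size bound of [22].

These are statements about expressivity in exact arithmetic. The additive constant in Thm. 4.6(ii) is very large. The functions in Prop. 3.4 come from polynomial interpolation, and we claim no numerical stability for them. We do not know whether $\log_2n+O(1)$ switching neurons are compatible with size $O(p^dn)$ for every shape-regular partition and every $p$. Rem. 4.7 and Cor. 4.8 establish this for quasi-uniform partitions, for $p^d\gtrsim\Gamma$, and for the $hp$-spaces of Prop. 2.1.
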